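# Stochastic Spectral Descent When the Noise Is as Large as the Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—Carlson, Hsieh, Collins, Carin and Cevher proved that stochastic spectral descent needs $O(1/\epsilon^2)$ iterations when the nuclear norm of the noise is at most $t<1/2$ times that of the gradient. Later analyses for $r\times n$ matrices, $r\le n$, multiply the noiseless cost by $(1-t)^{-2}$ when $t<1$, or by $1+rt^2$ in general. We determine the optimal factor for unbiased noise at every level $t$. Up to absolute constants it is $\min\{(1-t)_+^{-2},r^{2/3}\}+r(t^2-1)_+$. In particular, noise as large as the gradient costs a factor $r^{2/3}$ rather than $r$. The upper bound is attained by a new variant of spectral descent with constant stepsizes. The lower bound holds for all randomized algorithms that use only the noisy gradients, provided that the dimensions are large enough. We also show that without unbiasedness, every fixed $t>1/2$ forces a number of queries exponential in $r$.**

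## I. Introduction

Spectral descent is steepest descent in the Schatten-∞ norm. It was used by Carlson et al. [1] to train graphical models, and it is the basic step of the Muon optimizer [2]. In these applications the gradient is expensive to estimate, so it matters how much noise can be tolerated and how many estimates are needed.

The main convergence result of [1], Theorem II.1, holds in any norm. It assumes mean-zero noise $w$ with $\|w\|_*\le t\|\nabla F\|_*$, a dual-norm form of the test of Byrd et al. [3]. Its proof requires $t<1/2$, and it makes $\|\mathbb E\nabla F\|_*$ smaller than $\epsilon$ within $O((1-2t)^{-2}\epsilon^{-2})$ iterations.

Two improvements are known. Naganuma et al. [4] showed that the expected descent along the normalized steepest direction is at least $\|\nabla F\|_*-\mathbb E\|w\|_*$. This allows every $t<1$, at $O((1-t)^{-2})$ times the noiseless cost. Alternatively, minibatches of size $O(1+rt^2)$ reduce the noise level to a small constant, as in Zhang and Lin [5]. At $t=1$ the first bound is infinite and the second is of order $r$. For additive noise, Hübler, Pethick and Sra [6] and Zhang and Lin [5] proved that a factor $r$ is necessary. Their lower bounds require the noise to exceed the target gradient norm by a sufficiently large constant factor.

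In this paper we show that the optimal factor is

$$\Phi=\Phi(t,r)=\min\{(1-t)_+^{-2},\,r^{2/3}\}+r\,(t^2-1)_+ ,\tag{1}$$

where $0^{-2}=\infty$. Table I compares it with the best earlier bounds known to us.

**TABLE I.** Oracle calls divided by $L\Delta/\epsilon^2$, up to constants

| Noise level | Earlier upper bound | Optimal order (this paper) |
|---|---|---|
| $t\le1-r^{-1/3}$ | $(1-t)^{-2}$ | $(1-t)^{-2}$ |
| $1-r^{-1/3}\le t\le1+r^{-1/3}$ | $\min\{(1-t)_+^{-2},r\}$ | $r^{2/3}$ |
| $1+r^{-1/3}\le t\le2$ | $r$ | $r(t-1)$ |
| $t\ge2$ | $rt^2$ | $rt^2$ |

Section II describes the algorithm and its convergence. Section III states the lower bounds, and Section IV discusses their scope. All proofs are in the Appendix.

Our main contributions are an algorithm that improves on the earlier bounds by a factor of up to $r^{1/3}$ around $t=1$, and a lower bound that matches it at every $t$ without logarithmic loss. We also show that the constant $1/2$ in [1] is a barrier for all algorithms when the noise may be biased.

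### A. Notation and Preliminaries

Matrices lie in $\mathbb R^{r\times n}$ with $r\le n$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The Ky Fan norm $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. For vectors, $|\cdot|$ is the Euclidean norm. We write $[m]=\{1,\dots,m\}$. The constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

## II. Spectral Descent with Relative Noise

### A. The Oracle Model

Let $F$ be differentiable, with $F^*=\inf F$ and $F(X_0)-F^*\le\Delta$. As in [1], we assume the majorization bound

$$F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\tfrac L2\|Y-X\|^2 .\tag{2}$$

A query at $X$ returns $G=\nabla F(X)+w$ and nothing else. Conditionally on the past,

$$\mathbb Ew=0,\qquad \mathbb E\|w\|_*^2\le t^2\|\nabla F(X)\|_*^2 .\tag{3}$$

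The second condition is weaker than the one used in [1], namely

$$\|w\|_*\le t\|\nabla F(X)\|_*\quad\text{almost surely.}\tag{4}$$

A point is *$\epsilon$-stationary* if $\|\nabla F(X)\|_*\le\epsilon$. We put $M=L\Delta/\epsilon^2$.

### B. Motivations for Two Kinds of Steps

Take a singular value decomposition $G=\sum_{i=1}^r\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_r\ge0$, and define

$$G^{[k]}=\|G\|_{(k)}\sum_{i\le k}u_iv_i^T,\qquad G^\#=G^{[r]},\qquad G^\flat=\|G\|_*\sum_{i:\ \sigma_i\ge\|G\|_*/(8r)}u_iv_i^T .$$

The map $G^\#$ is the #-operator used in [1]. Truncated and reweighted spectral updates have been studied before, for example in [7], [8]. We use them to handle noise that $G^\#$ alone is not guaranteed to overcome.

At $t=1$, the descent guaranteed along $G^\#$ is proportional to the excess $\mathbb E\|G\|_*^2-\|\nabla F\|_*^2$, which may be tiny. Lemma A.1 shows that when the excess is small, one of two things happens. Either $G^\flat$ is a good descent direction, or the top $k$ singular values carry a constant share of $\|\nabla F\|_*$. In the second case a rank-$k$ step makes a large decrease, and it needs only $O(k)$ samples.

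The algorithm need not know which case holds. It tosses a coin between a cheap step and an expensive one, a device familiar from variance reduction [9].

### C. The Mixed Stochastic Spectral Descent

**Algorithm 1.** The inputs are $X_0$, $L$ and $t$. There are two kinds of steps.

- *Long step:* average $B$ answers at $X_i$ to obtain $\bar G$, and set $X_{i+1}=X_i-\frac1{2L}\bar G^{[k]}$.
- *Short step:* obtain one answer $G$ at $X_i$, and set $X_{i+1}=X_i-\frac\eta L(G^\#+\beta G^\flat)$.

If $192\Phi>r$, take only long steps, with $k=r$ and $B=1+\lfloor4rt^2\rfloor$. Otherwise set

$$k=\lceil192\Phi\rceil,\quad B=2^{17}k,\quad\beta=\frac k{24r},\quad\theta=\frac{1-t^2}2+\frac\beta8,\quad\eta=\frac{2^{-15}}{k\theta},$$

and let each step independently be long with probability $1/k$ and short otherwise.

**Theorem II.1.** *Assume (2) and (3), with any $t\ge0$. There are $\rho\in(0,1]$ and $q\ge1$, depending only on $t$ and $r$, with $q/\rho\le C\Phi$, such that an iteration of Algorithm 1 uses at most $q$ queries in expectation and*

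$$\mathbb E\big[F(X_i)-F(X_{i+1})\mid\text{past}\big]\ge\frac\rho L\|\nabla F(X_i)\|_*^2 .\tag{5}$$

*Consequently $\sum_i\mathbb E\|\nabla F(X_i)\|_*^2\le L\Delta/\rho$, and $\nabla F(X_i)\to0$ almost surely. An $\epsilon$-stationary point can be returned with probability at least $3/4$ using at most $C\,\Phi(t,r)\lceil L\Delta/\epsilon^2\rceil$ queries.*

The convex result of [1] extends to all noise levels in the same way.

**Theorem II.2.** *Suppose in addition that $F$ is convex, and that every point with $F\le F^*+8\Delta$ is within spectral distance $R$ of a minimizer. Then for each $i\ge1$, with probability at least $3/4$,*

$$F(X_i)-F^*\le\frac{8LR^2}{\rho\,i}.$$

Both theorems are proved in Appendix A.

## III. Lower Bounds

Let $\mathcal F(L,\Delta)$ consist of the functions on $\mathbb R^{r\times n}$ with $F(0)-F^*\le\Delta$ and $\|\nabla F(X)-\nabla F(Y)\|_*\le L\|X-Y\|$. These functions satisfy (2). Algorithms may be adaptive and randomized, and may query arbitrary points. We count the output as a last query. In all our constructions the law of an answer depends only on the query point.

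**Theorem III.1.** *Let $t\ge0$, $r\ge C$, $M\ge C$ and $n\ge\max\{r,\ Cr^{2/3}M\log(rM(1+t))\}$. For every algorithm there are $F\in\mathcal F(L,\Delta)$ and an oracle satisfying (3) such that, with probability at least $3/4$, none of the first $c\,\Phi(t,r)L\Delta/\epsilon^2$ queries is $\epsilon$-stationary. If $t\le2$, the oracle also satisfies (4).*

Thus Algorithm 1 is optimal. For $t\le2$ it remains optimal under the stronger noise hypothesis of [1]. The condition on $n$ permits square matrices when $M\log(rM(1+t))\le cr^{1/3}$.

For $t<1/2$, the one-step descent inequality in [1] does not use $\mathbb Ew=0$. The next theorem shows that beyond $1/2$, condition (4) alone cannot give a dimension-free rate.

**Theorem III.2.** *Let $1/2<t\le1$, $r\ge C$, $M\ge C$ and $n\ge CM(r+\log M)$. For every algorithm there are $F\in\mathcal F(L,\Delta)$ and a deterministic, biased oracle satisfying (4) such that, with probability at least $3/4$, none of the first $cM\exp(c(t-\frac12)r)$ queries is $\epsilon$-stationary.*

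The proofs occupy Appendices B–E, and the idea is as follows. The gradient is essentially the difference of two probability vectors. One is spread over about $r$ rows and is shown to the algorithm. The other lives on a hidden set of $s$ rows, and the oracle replaces it by a single sample. This gives noise level $1+O(s/r)$, and learning the hidden set takes $\Omega(s)$ queries.

Adding a noiseless function with gradient norm $\gamma$ lowers the noise level by about $\gamma$. That function can be made to resist minimization for about $\gamma^{-2}$ queries per unit of decrease. At $t=1$, balancing $\gamma\approx s/r$ against $s\approx\gamma^{-2}$ gives $s\approx r^{2/3}$.

Sequential stages with randomly hidden directions, and answers that are only rarely informative, come from Carmon et al. [10] and Arjevani et al. [11]. Revealing one row per query is used in [5], [6], and the placement of stages on cyclic diagonals follows [5]. The additional work here is to control the noise level up to an additive $O(s/r)$ at every point.

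## IV. Discussion

For unbiased relative noise, the cost of finding a stationary point in spectral geometry changes from dimension-free to linear in $r$ as $t$ crosses $1$. In a window of width $r^{-1/3}$ around $t=1$, the cost is of order $r^{2/3}L\Delta/\epsilon^2$. For biased noise the transition is at $t=1/2$, and the cost beyond it is exponential.

The results concern worst-case query complexity. We have not optimized the constants, and Algorithm 1 needs upper bounds on $L$ and $t$. The lower bounds do not cover algorithms that also see function values, and we do not claim that Theorem II.2 is optimal. The theorem of [1] applies to every norm, whereas (1) is specific to the spectral norm. Its analogue for other Schatten norms remains to be found.

## Appendix

### A. Proof of Theorems II.1 and II.2

Condition on the past and put $g=\nabla F(X_i)$. If $g=0$, every answer is zero and (5) holds. By (2), a step $X_i-Z/L$ lowers $F$ in expectation by at least $\mathcal G(Z)/L$, where

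$$\mathcal G(Z)=\mathbb E\big[\langle g,Z\rangle-\tfrac12\|Z\|^2\big].$$

Our operators are positively homogeneous, so in bounding $\mathcal G$ we may assume $\|g\|_*=1$. Put $h=\|g\|_{(k)}\le1$.

For every matrix $Y$, von Neumann's trace inequality gives

$$\langle g,Y^{[k]}\rangle\ge\|Y\|_{(k)}^2-\|Y\|_{(k)}\|Y-g\|_{(k)}\ge\tfrac12\big(\|Y\|_{(k)}^2-\|Y-g\|_{(k)}^2\big).\tag{6}$$

The errors in a minibatch are martingale differences, and $\|\cdot\|_F\le\|\cdot\|_*$. Hence $\mathbb E\|\bar G-g\|_{(k)}^2\le k\,\mathbb E\|\bar G-g\|_F^2\le kt^2/B$. By (6) and Jensen's inequality, a long step satisfies

$$\mathcal G\big(\tfrac12\bar G^{[k]}\big)\ge\tfrac18\mathbb E\|\bar G\|_{(k)}^2-\frac{kt^2}{4B}\ge\frac{h^2}8-\frac{kt^2}{4B}.\tag{7}$$

For a single answer $G=g+w$, put $a=\|G\|_*$ and $\xi=\mathbb Ea^2-1$. Since $\mathbb Ea\ge1$, we have $\xi\ge0$ and

$$\mathbb Ea\le1+\xi/2,\qquad\mathbb E(a-1)^2\le\xi,\qquad\mathbb Ea\,(\mathbb Ea-1)\le\xi.\tag{8}$$

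**Lemma A.1.** *If $t\le5/4$ and $1\le k\le r$, then $\mathbb E\langle g,G^\flat\rangle\ge\frac18-4h-\frac{6r}k\xi$.*

*Proof.* Let $U=\sum_{i\le r}u_iv_i^T$. Let $V$ be the corresponding matrix for $g$, so that $VV^T=I$ and $\langle g,V\rangle=1$. Let $J=\{i:\sigma_i\ge a/(8r)\}$ and $Q=\sum_{i\in J}u_iu_i^T$. Then $G^\flat=aQU$, and

$$\langle g,G^\flat\rangle=\langle g,QV\rangle+(a-1)\langle g,QV\rangle+a\langle g,Q(U-V)\rangle.\tag{9}$$

For the first term, write

$$\langle g,QV\rangle=\langle G,V\rangle-\langle(I-Q)G,V\rangle-\tfrac12\langle w,V\rangle-\langle w,(Q-\tfrac12I)V\rangle .$$

Here $\|(I-Q)G\|_*\le a/8$ and $\|(Q-\frac12I)V\|\le\frac12$. Also $\mathbb E\langle w,V\rangle=0$, because $V$ is not random. Therefore

$$\mathbb E\langle g,QV\rangle\ge1-\frac{\mathbb Ea}8-\frac t2\ge\frac14-\frac\xi{16}.$$

By (8), the second term of (9) has expectation at least $-\sqrt\xi\ge-\frac18-2\xi$.

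For the third term, let $D=a-\langle G,V\rangle\ge0$, so that $\mathbb ED=\mathbb Ea-1$. The vectors $V^Tu_i$ have unit length, and hence

$$2D=\sum_{i\le r}\sigma_i|v_i-V^Tu_i|^2\ge\frac a{8r}\sum_{i\in J}|v_i-V^Tu_i|^2=\frac a{8r}\|Q(U-V)\|_F^2 .$$

Split $g=g'+g''$, where $g'$ contains the top $k$ singular components. Then $\|g'\|_*=h$ and $\|g''\|_F^2\le\|g''\|\,\|g''\|_*\le h/k$. Thus

$$a\,|\langle g,Q(U-V)\rangle|\le2ah+4\sqrt{hr/k}\,\sqrt{aD}.$$

By Cauchy–Schwarz and (8), the expectation of the right side is at most

$$2h+\xi+4\sqrt{hr\xi/k}\le4h+\xi+2r\xi/k .$$

Adding the three estimates and using $r/k\ge1$ proves the lemma. ∎

*Proof of Theorem II.1.* Suppose first that $192\Phi>r$. Then $k=r$ and $h=1$, so (7) gives (5) with $\rho=1/16$. Since $\Phi\ge1$ and $rt^2\le r+r(t^2-1)_+\le193\Phi$, we may take $q=B=O(\Phi)$.

Now suppose that $192\Phi\le r$. Then $192\le k\le r$ and $t^2\le1+1/192$. Moreover $\beta/16=k/(384r)\ge(t^2-1)_+/2$, which gives

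$$\beta/16\le\theta\le1 .$$

We claim that $k\theta^2\ge48$. If $\Phi\ge r^{2/3}$, then $k\theta^2\ge k^3/(384r)^2\ge192^3/384^2=48$. Otherwise $t<1$ and $\Phi=(1-t)^{-2}$, and the claim follows from $\theta\ge(1-t)/2$. In particular $\eta\le\theta/4\le1/4$.

Let $Z=G^\#+\beta G^\flat$. Apply (6), with $r$ in place of $k$, to $G^\#$, and apply Lemma A.1 to $G^\flat$. This gives

$$\mathbb E\langle g,Z\rangle\ge\tfrac12(1+\xi-t^2)+\frac\beta8-4\beta h-\frac\xi4\ge\theta+\frac\xi4-64\theta h .$$

Also $\|Z\|^2\le(1+\beta)^2a^2\le2a^2$. Using $64h\le\frac14+2^{12}h^2$, we obtain

$$\mathcal G(\eta Z)\ge\eta\Big(\theta+\frac\xi4-64\theta h\Big)-\eta^2(1+\xi)\ge\eta\theta\Big(\frac34-64h\Big)\ge\frac1k\Big(2^{-16}-\frac{h^2}8\Big).$$

By (7), a long step has $\mathcal G\ge h^2/8-2^{-18}$. The mixture therefore has

$$\mathcal G\ge\Big(1-\frac1k\Big)\frac1k\Big(2^{-16}-\frac{h^2}8\Big)+\frac1k\Big(\frac{h^2}8-2^{-18}\Big)\ge\frac{2^{-18}}k .$$

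This proves (5) with $\rho=2^{-18}/k$ and $q=1+2^{17}$.

Summing (5) gives the bound on the series, and hence almost sure convergence. For the last assertion, run $I=\lceil8M/\rho\rceil$ iterations and return a uniformly chosen point among $X_0,\dots,X_{I-1}$. Abort if more than $8qI$ queries would be needed. By Markov's inequality, an abort and a gradient norm above $\epsilon$ each have probability at most $1/8$. Finally $qI=O(\Phi\lceil M\rceil)$. ∎

*Proof of Theorem II.2.* Let $\mathcal A_i$ be the event that $F(X_l)-F^*\le8\Delta$ for all $l\le i$. By (5), $F(X_l)-F^*$ is a nonnegative supermartingale, so the maximal inequality gives $\mathbb P(\mathcal A_i)\ge7/8$. On $\mathcal A_i$, convexity gives $F(X_i)-F^*\le R\|\nabla F(X_i)\|_*$.

Put $e_i=\mathbb E[(F(X_i)-F^*)\mathbf 1_{\mathcal A_i}]$. By (5) and Jensen's inequality, $e_{i+1}\le e_i-\rho e_i^2/(LR^2)$. As long as $e_{i+1}>0$, this gives $1/e_{i+1}\ge1/e_i+\rho/(LR^2)$. Hence $e_i\le LR^2/(\rho i)$, and Markov's inequality completes the proof. ∎

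### B. Smoothed Trimmed Means

Auxiliary notation from Appendix A is not used below. We need a robust location estimate whose gradient is always a probability vector. We obtain one by applying quadratic smoothing [12] to the conditional value-at-risk [13].

For nonempty $A\subseteq[m]$, $\alpha\in(0,1)$ and $v\in\mathbb R^m$, define

$$\Gamma_{A,\alpha}(v)=\max\Big\{\frac1{|A|}\sum_{i\in A}\big(u_iv_i-\tfrac12u_i^2\big):\ u\in[0,1]^A,\ \frac1{|A|}\sum_{i\in A}u_i=\alpha\Big\}.$$

The maximizer $u^\alpha$ is the Euclidean projection of $v_A$ onto the feasible set, and $\nabla\Gamma_{A,\alpha}=u^\alpha/|A|$. Projections are nonexpansive. So this gradient is $1/|A|$-Lipschitz in the Euclidean norm, and $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. For $\alpha<\alpha'$, put

$$\mu_A^{\alpha,\alpha'}=\frac{\Gamma_{A,\alpha'}-\Gamma_{A,\alpha}}{\alpha'-\alpha}.$$

**Lemma B.1.** *The gradient of $\mu=\mu_A^{\alpha,\alpha'}$ is a probability vector on $A$, with entries at most $1/((\alpha'-\alpha)|A|)$. At least $\alpha|A|$ indices of $A$ have $v_i>\mu(v)$. At most $\alpha'|A|$ have $v_i\ge\mu(v)+1$.*

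*Proof.* Let clip denote truncation to $[0,1]$. The function $\Lambda(\lambda)=|A|^{-1}\sum_{i\in A}\operatorname{clip}(v_i-\lambda)$ is continuous and nonincreasing. Choose $\lambda_\alpha$ with $\Lambda(\lambda_\alpha)=\alpha$.

The expression $u(v_i-\lambda)-u^2/2$ is maximized on $[0,1]$ at $\operatorname{clip}(v_i-\lambda)$. It follows that $u_i^\alpha=\operatorname{clip}(v_i-\lambda_\alpha)$, and that

$$\Gamma_{A,\alpha''}\le\Gamma_{A,\alpha}+\lambda_\alpha(\alpha''-\alpha)\quad\text{for all }\alpha''\in(0,1).$$

Applying this at both $\alpha$ and $\alpha'$ gives $\lambda_{\alpha'}\le\mu\le\lambda_\alpha$. Hence $u^{\alpha'}\ge u^\alpha$, which proves the first claim. It also gives $\alpha\le\Lambda(\mu)\le\alpha'$, which proves the other two. ∎

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For $S\subseteq[m]$ with $|S|=s$, define

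$$\mu_S=\mu_S^{1/3,\,2/3},\qquad\nu^+=\mu_{[m]}^{1/16,\,1/8},\qquad\nu^-=\mu_{[m]}^{7/8,\,15/16},$$

$$\omega_S=\psi(\mu_S-\nu^+)+\psi(\nu^--\mu_S),\qquad P(v)=\Gamma_{[m],1/2}(v)-\frac1{2m}\sum_iv_i+\frac18 .$$

Then $P\ge0=P(0)$. The entries of $\nabla P$ sum to zero, and each has absolute value at most $1/(2m)$.

**Lemma B.2.**

*(a) Each $v$ determines two sets $A^\pm(v)\subseteq[m]$ of size at most $m/8$, not depending on $S$. If $\omega_S(v)>0$, one of them contains at least $s/3$ elements of $S$.*

*(b) If $\|\nabla P(v)\|_1<1/32$ and $\omega_S(v)<1$, then $|\mu_S(v)-\nu^-(v)|<4$.*

*Proof.* (a) Take $A^+=\{i:v_i\ge\nu^++1\}$ and $A^-=\{i:v_i\le\nu^-\}$. Lemma B.1 bounds their sizes. If $\omega_S>0$, then $\mu_S>\nu^++1$ or $\mu_S+1<\nu^-$. In the first case $A^+$ contains $\{i\in S:v_i>\mu_S\}$. In the second case $A^-$ contains $\{i\in S:v_i<\mu_S+1\}$. By Lemma B.1, each of these subsets of $S$ has at least $s/3$ elements.

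(b) Let $\lambda=\lambda_{1/2}$ for the set $[m]$. Each $v_i\notin(\lambda,\lambda+1)$ contributes $1/(2m)$ to $\|\nabla P\|_1$, so there are fewer than $m/16$ such indices. By Lemma B.1, at least $m/16$ indices have $v_i>\nu^+$, and at least $m/16$ have $v_i<\nu^-+1$. Hence $\nu^+<\lambda+1$ and $\nu^->\lambda-1$. Finally, $\omega_S<1$ gives $\nu^--2<\mu_S<\nu^++2<\nu^-+4$. ∎

### C. The Hard Function

*1) Variables.* Fix positive integers $T$, $d$ and $s\le r/2$. Put

$$m=s\lfloor r/(2s)\rfloor,\qquad\delta=s/m\le4s/r .$$

One row of $X$, restricted to $dT$ columns, holds $z=(z_1,\dots,z_T)$ with $z_j\in\mathbb R^d$. Take an $m\times\max\{m,T\}$ block on other rows and columns. For $j\le T$, let $x_j\in\mathbb R^m$ be its $j$-th cyclic diagonal, formed by the entries $(i,\ i+j\bmod\max\{m,T\})$. Then

$$|z|\le\|X\|,\qquad\|x_j\|_\infty\le\|X\|,\qquad\sum_j|x_j|^2\le m\|X\|^2 .\tag{10}$$

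The diagonals are disjoint, and each uses distinct rows and columns. So a matrix $Y$ supported on these entries, with components $(z,x_1,\dots,x_T)$, satisfies

$$|z|+\max_j\|x_j\|_1\le\|Y\|_*\le|z|+\min\Big\{\sum_j\|x_j\|_1,\ \Big(m\sum_j|x_j|^2\Big)^{1/2}\Big\}.\tag{11}$$

*2) Hidden data.* Partition $[m]$ into $s$ groups of size $1/\delta$. For each $j\le T$, form $S_j$ by choosing one uniform element from each group. Choose $c_j$ uniformly in the ball of radius $6$ about the origin of $\mathbb R^d$. All choices are independent.

*3) Definition.* Let $f(\ell)=-\int_\ell^\infty\min\{u,(3-u)_+\}\,du$ for $\ell\ge0$. Fix a smooth $\varphi$ with $\varphi(y)=y$ on $[-4,4]$, $0\le\varphi'\le1$, and $\varphi'=0$ outside $[-5,5]$. Thus $|\varphi|\le5$. Put

$$\ell_j=|z_j-c_j|,\qquad D_j=\Big(\sum_{l<j}\ell_l^2\Big)^{1/2},\qquad y_j=\mu_{S_j}(x_j)-\nu^-(x_j),\qquad\omega_j=\omega_{S_j}(x_j),$$

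$$\chi_j=\big(1-\psi(4D_j)\big)\,\psi(\ell_j)\,\big(1-\psi(|z_j|-9)\big).$$

The hard function is $F=W+\kappa H$, where

$$W=\sum_j\Big[f(\ell_j)+\tfrac12(|z_j|-9)_+^2+P(x_j)\Big],\qquad H=\sum_j\chi_j\big[\varphi(y_j)+\kappa\,\omega_j\ell_j\big].$$

We also use the *clock* $F^0(z)$, obtained by replacing $P$ and $\varphi$ by $0$ and every $\omega_j$ by $1$.

Call stage $j$ *active* if $D_j\le1/2$ and $\ell_j\ge1$. At most one stage is active at any point. If stage $j$ is not active, then $\chi_j$ vanishes in a neighborhood.

Each factor of $\chi_j$ is a fixed smooth function of a Euclidean distance, constant near zero. Also $1\le\ell_j\le17$ on the support of $\chi_j$. Hence $\chi_j$, $\chi_j\ell_j$ and their first two derivatives are bounded by absolute constants. Together with Appendix B, (10) and (11), this shows that for $\kappa\le1$ every summand of $H$ is $O(1)$, and has a gradient that is $O(1)$ and $O(1)$-Lipschitz.

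Choose an absolute constant $C_1$ that bounds, for all $\kappa\le1$,

$$|H|,\quad\|\nabla H\|_*,\quad5|\nabla\chi_j|+2,\quad|\nabla(\chi_j\ell_j)|,\quad17\|\nabla\omega_j\|_1 .$$

Set $\kappa=1/(128C_1)$. From now on we assume $\delta\le\kappa/4$.

We call a point

- *finished* if $\ell_j\le3$ for all $j$;
- *calm* if $\|\nabla W\|_*<1/32$;
- *locked* if some stage $j$ is active and $\omega_j=0$.

**Lemma C.1.**

*(a) $F\in\mathcal F(C,CT)$.*

*(b) At a point that is not calm, $\|\nabla F\|_*\ge1/64$.*

*(c) At a calm locked point with active stage $j$, we have $\chi_j=1$ in a neighborhood, $\varphi'(y_j)=1$, and $\|\nabla F\|_*\ge2\kappa-2\delta\ge\kappa$.*

*(d) If a point is unfinished or has an active stage, then $\|\nabla F\|_*\ge\kappa^2$.*

*Parts (a) and (d) also hold for $F^0$.*

*Proof.* (a) The $z$-part of $W$ is separable over blocks, and each block has an $O(1)$-Lipschitz gradient. Since $\nabla P$ is $1/m$-Lipschitz, (10) and (11) show that $\sum_jP(x_j)$ has a $1$-Lipschitz gradient. At most two summands of $H$ contribute to $\nabla H(X)-\nabla H(Y)$, so $\nabla H$ is $O(1)$-Lipschitz. Finally $W(0)\le0$, $W\ge-9T/4$ and $H=O(1)$.

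(b) This follows from $\kappa C_1=1/128$.

(c) and (d). By (b), it is enough to consider calm points. Since $\ell_j\le3$ implies $|z_j|\le9$, we have

$$|\nabla_{z_j}W|=f'(\ell_j)+(|z_j|-9)_+ .$$

Suppose that the point is unfinished or has an active stage. Let $j$ be the first index with $\ell_j\ge1$. For $l<j$ we have $f'(\ell_l)=\ell_l$, so calmness gives $D_j<1/32$. Thus $j$ is the active stage. Calmness also gives $\ell_j>2$, $|z_j|<10$ and $\|\nabla P(x_j)\|_1<1/32$. In particular $\chi_j=1$ nearby.

If $\omega_j\ge1$, the derivative of $F$ in the direction $(z_j-c_j)/\ell_j$ is at least $\kappa^2$. Indeed, $\kappa H$ contributes $\kappa^2\omega_j$. The contribution of $W$ is nonnegative, because $f'\ge0$ and $\langle z_j,z_j-c_j\rangle\ge0$ when $|z_j|\ge9$. This case also covers $F^0$.

If $\omega_j<1$, Lemma B.2(b) gives $\varphi'(y_j)=1$. Hence

$$\nabla_{x_j}F=v+\kappa^2\ell_j\nabla\omega_j,\qquad v=\nabla P+\kappa(\nabla\mu_{S_j}-\nabla\nu^-).$$

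The entries of $v$ sum to zero. Their sum over $S_j$ is at least $\kappa-\delta/2-16\kappa\delta\ge\kappa-\delta$. So $\|v\|_1\ge2\kappa-2\delta\ge3\kappa/2$. The remaining term has $\ell_1$ norm at most $\kappa^2C_1=\kappa/128$. It vanishes when $\omega_j=0$, since $\omega_j$ is nonnegative and differentiable. Now apply (11). ∎

### D. The Oracles and the Query Bound

At a locked point with active stage $j$,

$$\nabla H=\varphi(y_j)\nabla\chi_j+\varphi'(y_j)\,\chi_j\,(\nabla\mu_{S_j}-\nabla\nu^-),$$

where the last vector is placed on diagonal $j$. Draw a *label* $(a,b,i)\in\{\pm5\}\times\{0,1\}\times S_j$ with independent components, such that

$$\mathbb Ea=\varphi(y_j),\qquad\mathbb Eb=\varphi'(y_j),\qquad i\sim\nabla\mu_{S_j}(x_j).$$

With $\mathbf e_i$ the $i$-th unit vector, set

$$\hat H=a\nabla\chi_j+b\,\chi_j\big(\mathbf e_i-\nabla\nu^-(x_j)\big).$$

At points that are not locked, set $\hat H=\nabla H$. In all cases $\mathbb E\hat H=\nabla H$ and $\|\hat H\|_*\le C_1$. We use two oracles.

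- The oracle $\mathsf O_p$, for $0<p\le1$, independently declares each query *effective* with probability $p$. It returns $\nabla W+\kappa\hat H/p$ for an effective query, and $\nabla W$ otherwise. It is unbiased.
- The biased oracle $\mathsf O_{\rm b}$ returns $\nabla W-\kappa\nabla\nu^-(x_j)$ at calm locked points, $\nabla W$ at other locked points, and $\nabla F$ elsewhere. All its queries count as effective.

**Lemma D.1.** *The errors of these oracles satisfy, at every point:*

*(a) for $\mathsf O_1$, almost surely, $\|w\|_*\le\min\{1,\|\nabla F\|_*+2\delta\}$ and $\|w\|_*\le(1+2\delta/\kappa)\|\nabla F\|_*$;*

*(b) for $\mathsf O_p$, $\ \mathbb E\|w\|_*^2\le\kappa^{-4}p^{-1}\|\nabla F\|_*^2$;*

*(c) for $\mathsf O_{\rm b}$, $\ \|w\|_*\le(\frac12+\delta/\kappa)\|\nabla F\|_*$.*

*Proof.* In (a) and (c), only locked points have nonzero error. If such a point is not calm, the errors are at most $2\kappa C_1=1/64$ and $\kappa C_1=1/128$ respectively, and Lemma C.1(b) applies. If it is calm, Lemma C.1(c) shows that the errors are $\kappa(\mathbf e_i-\nabla\mu_{S_j})$ and $-\kappa\nabla\mu_{S_j}$. Their norms are at most $2\kappa$ and $\kappa$. The claims follow from $\|\nabla F\|_*\ge2\kappa-2\delta\ge\kappa$.

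In (b), the error is zero unless a stage is active. If one is, then $(\mathbb E\|w\|_*^2)^{1/2}\le\kappa C_1(p^{-1/2}+1)\le p^{-1/2}$, and Lemma C.1(d) applies. ∎

**Lemma D.2.** *Let $s\ge400$. For $\mathsf O_p$ put $K=\lfloor s/200\rfloor$. For $\mathsf O_{\rm b}$ put $K=\lfloor e^{s/32}/128\rfloor$ and $p=1$. Let $N=\lfloor KT/(64p)\rfloor$ and $2^d\ge32NT$. For any algorithm, with probability at least $7/8$, none of the first $N$ queries is finished.*

*The same holds for $F^0$ with exact gradients, $N=T$ and $2^d\ge32T^2$.*

*Proof.* Stop the algorithm after $N$ queries. Call a query a *$j$-query* if it is effective and stage $j$ is active. It *unlocks* $j$ if also $\omega_j>0$.

*Step 1: the center $c_j$ stays hidden until $j$ is unlocked.* Let $\mathcal B_j$ be the event that some query has $\ell_j\le3$ although no earlier query unlocked $j$.

Couple the run with one in which all answers are computed as if $\ell_j>3$ and $\omega_j\equiv0$. In that run $f(\ell_j)$ is replaced by $0$, $\psi(\ell_j)$ is replaced by $1$, and later stages are inactive. Its queries are therefore independent of $c_j$. The two runs give the same answers before the first query that has $\ell_j\le3$ or unlocks $j$.

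A fixed point is within distance $3$ of $c_j$ with probability at most $2^{-d}$. So $\mathbb P(\mathcal B_j)\le N2^{-d}$, and $\mathbb P(\bigcup_j\mathcal B_j)\le1/32$.

Outside this union, a finished query must be preceded by the unlocking of all $T$ stages. For $F^0$ the same argument applies, with every $j$-query unlocking $j$. A query unlocks at most one stage, so the claim about $F^0$ follows.

*Step 2: unlocking takes many $j$-queries.* Let $\mathcal E_j$ be the event that one of the first $K$ $j$-queries unlocks $j$. We show that $\mathbb P(\mathcal E_j)\le1/64$.

Modify the oracle so that it answers every $j$-query by the rule for locked points. This changes nothing before the first unlocking, so it preserves $\mathbb P(\mathcal E_j)$. For $\mathsf O_p$, the answers now depend on $S_j$ only through the labels of $j$-queries.

Consider a reference run in which these labels are independent and uniform on $\{\pm5\}\times\{0,1\}\times S_j$. By Lemma B.1, every label has conditional probability at most $3/s$ in the modified run. Its probability in the reference run is $1/(4s)$. The event $\mathcal E_j$ is decided after at most $K$ labels, so

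$$\mathbb P(\mathcal E_j)\le12^K\,\mathbb P_{\rm ref}(\mathcal E_j).$$

Generate the reference labels by drawing $K$ independent uniform groups and reading the element of $S_j$ in each. Condition on these labels and on all randomness other than $S_j$. The first $K$ $j$-queries are then fixed, and the elements of $S_j$ in unread groups remain independent and uniform.

Fix a set of size at most $m/8$. The expected number of unread elements in it is at most $s/8$. To contain $s/3$ elements of $S_j$, it must contain at least $s/3-K\ge s/4$ unread elements. By Hoeffding's inequality this has probability at most $e^{-s/32}$. Lemma B.2(a) now gives

$$\mathbb P(\mathcal E_j)\le12^K\cdot2K\,e^{-s/32}\le24^Ke^{-s/32}\le e^{s/60-s/32}\le1/64 .$$

For $\mathsf O_{\rm b}$, the modified answers do not depend on $S_j$ at all. The same argument, with no elements read, gives $\mathbb P(\mathcal E_j)\le2Ke^{-s/32}\le1/64$.

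*Step 3: counting.* By Markov's inequality, each of the following has probability at most $1/32$:

- more than $T/2$ of the events $\mathcal E_j$ occur;
- at least $KT/2$ of the $N$ queries are effective.

Exclude these two events and $\bigcup_j\mathcal B_j$. A finished query would then require at least $T/2$ stages to have received more than $K$ effective queries each. This is impossible, because at most one stage is active at a time. The excluded probability is at most $3/32<1/8$. ∎

### E. Proof of Theorems III.1 and III.2

We construct random instances in $\mathcal F(C_2,C_2T)$, for an absolute constant $C_2$. With probability at least $3/4$, their gradient norm will be at least $\kappa^2$ at the required number of initial queries. Averaging over the hidden data then gives a fixed instance for each algorithm.

To pass to $\mathcal F(L,\Delta)$, replace $F(X)$ by $(L\lambda^2/C_2)F(X/\lambda)$ with $\lambda=2C_2\epsilon/(L\kappa^2)$, and scale the oracle accordingly. Relative noise levels are unchanged. The gradient bound $\kappa^2$ becomes $2\epsilon$, and the initial gap becomes $O(\epsilon^2T/L)$. We may therefore take $T=\lfloor cM\rfloor$.

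The clock alone, with exact gradients, gives the bound $\Omega(T)$ at every noise level.

*Proof of Theorem III.1 for $t\le1$.* Put $s=\lfloor\Phi\rfloor$. If $s<400$, the clock suffices. Otherwise $t\ge1/2$, and $\delta\le4r^{-1/3}\le\kappa/4$ because $r\ge C$. Let $\gamma=2\delta+2(1-t)$. Since $s\le r^{2/3}$ and $s(1-t)^2\le1$,

$$s\gamma^2\le8s\delta^2+8s(1-t)^2\le128+8 .\tag{12}$$

Let $N=\Theta(sT)$ be given by Lemma D.2 for $\mathsf O_1$. Take an independent clock $F^0$ with $N$ stages, and place its variable $z'$ in a new row and new columns. Define

$$\tilde F=F+\tau^2F^0(z'/\tau),\qquad\tau=\gamma/\kappa^2 .$$

Its gradient is $O(1)$-Lipschitz. By (12), its initial gap is $O(T+\gamma^2N)=O(T)$.

The oracle adds the error $w$ of $\mathsf O_1$ to $\nabla\tilde F$ when $z'/\tau$ is unfinished, and is exact otherwise. It is unbiased. The two functions use disjoint rows and columns, so $\|\nabla\tilde F\|_*\ge\|\nabla F\|_*$ everywhere. When $z'/\tau$ is unfinished, Lemma C.1(d) improves this to $\|\nabla\tilde F\|_*\ge\|\nabla F\|_*+\gamma$. Taking a convex combination of the two bounds in the minimum of Lemma D.1(a), we then get

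$$\|w\|_*\le t\big(\|\nabla F\|_*+2\delta\big)+(1-t)\le t\big(\|\nabla F\|_*+\gamma\big)\le t\|\nabla\tilde F\|_* .$$

Thus (3) and (4) hold at every point.

Compare this run with one in which the error is never switched off. In the latter run, Lemma D.2 applies to each component, with the other treated as part of the algorithm's randomness. With probability at least $3/4$, neither component is finished at any of the first $N$ queries. On this event the two runs agree, and $\|\nabla\tilde F\|_*\ge\kappa^2$ at all these queries.

*Proof of Theorem III.1 for $t>1$.* The instance for $t=1$ is still admissible and gives $\Omega(r^{2/3}T)$. It remains to obtain $\Omega(r(t^2-1)T)$.

Put $u=\min\{t-1,1\}$ and $s=\lfloor\kappa ur/16\rfloor$. If $s<400$, then $ur=O(1)$. As $r\ge C$, this forces $t<2$, so $r(t^2-1)=O(1)$ and there is nothing to prove. Otherwise $\delta\le\kappa u/4$, and we use $F$ without a clock.

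- If $t\le\kappa^{-2}$, use $\mathsf O_1$. It satisfies (4) by Lemma D.1(a). Lemma D.2 gives $N=\Omega(urT)=\Omega(r(t^2-1)T)$.
- If $t>\kappa^{-2}$, use $\mathsf O_p$ with $p=(\kappa^2t)^{-2}$. It satisfies (3) by Lemma D.1(b). Lemma D.2 gives $N=\Omega(rt^2T)$.

In all cases we use at most $r/2+2$ rows. The block dimensions can be taken to be $O(\log(rM(1+t)))$, and a clock has at most $r^{2/3}T$ stages. So $r/2+O(r^{2/3}M\log(rM(1+t)))\le n$ columns suffice. ∎

*Proof of Theorem III.2.* Put $s=\lfloor\kappa(t-\frac12)r/8\rfloor$. If $s<400$, then $(t-\frac12)r=O(1)$ and the clock suffices. Otherwise $\delta\le\kappa(t-\frac12)/2\le\kappa/4$, and $\mathsf O_{\rm b}$ satisfies (4) by Lemma D.1(c). Lemma D.2 gives $N=\Omega(e^{s/32}T)$. We may take $d=O(r+\log M)$, so the instance fits in $n$ columns. ∎
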